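\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,times,enumitem}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{A Short Proof of Minimax Optimality for the\\
Functional Deep Neural Network Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent\textit{Abstract:} Wang, Cao and Shang introduced the functional deep
neural network (FDNN) classifier and stated that it is minimax optimal, up to a
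logarithmic factor, when the log density ratio has a modular structure. We give
a short, self-contained proof. It uses no network approximation theorem, no
partition of unity and no empirical process theory. The statement needs a
correction, because the upper bound is false as printed. We prove that bound, for
the same estimator and with the same rate, after adding the customary uniform
bounds on the model and a condition on the architecture. Counterexamples show
that neither addition can be omitted. The lower bound is proved both as printed
and for the corrected model.

\vspace{9pt}
\noindent\textit{Key words and phrases:} Functional classification; Hinge loss;
Minimax rate; Modular structure; ReLU network.
\end{quotation}

\section{Introduction}

Speech recordings and medical images are naturally modelled as random functions,
and one often has to decide, from labelled examples, which of two populations
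produced a new function. For Gaussian populations the Bayes boundary is linear or
quadratic in the principal component scores, and the problem is well understood
\cite{DH,WSCL}. For general populations, Wang, Cao and Shang \cite{WCS} feed the
leading scores to a ReLU network trained with the hinge loss. Their Theorem~4.1
states that the minimax excess risk is at least of order $n^{-S_0}$, for an
explicit $S_0$, and that this FDNN classifier attains $(\log^3n/n)^{S_0}$. A
recent counterpart for transformers is \cite{WTC}.

The closest results concern inputs in a cube of fixed dimension. Kim, Ohn and Kim
\cite{KOK} obtain the rate for a single H\"older function. They combine the
bracketing inequality of \cite{SW}, the variance bound of \cite{SS} and a uniform
approximation theorem for sparse networks. Zhang, Shi and Zhou \cite{ZSZ} treat
compositions of modules with a common smoothness and dimension, through a general
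oracle inequality for Lipschitz losses. Uniform approximation by networks is
itself a substantial result. Local Taylor polynomials have to be joined across
cell boundaries, for example by partitions of unity or by medians, and the size
of the network has to be followed through the construction
\cite{Yar,SH,KL,LSYZ}. Nagler \cite{Nag} gives a recent streamlined account.

The proof given here rests on three observations.
\begin{enumerate}[label=(\arabic*)]
\item A clipped network only has to be accurate with high probability. Cell
boundaries can therefore be avoided by shifting the grid, and nothing has to be
joined.
\item The whole approximant then consists of a \emph{bounded} number of
univariate piecewise linear maps, each occupying one wide layer. Depth, width,
sparsity and weight size are checked once, in a single lemma.
\item The clipped hinge loss is linear, and the noise condition is needed at only
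one scale. One exponential moment then gives the oracle inequality, without
chaining or peeling.
\end{enumerate}
The only outside tools are Taylor's formula, Fubini's theorem and elementary
inequalities. The individual devices have precedents, which are credited where
they are used. Our contribution is the reduction of the whole theorem to them.

We do not prove the upper bound in its printed form, because that form is false.
The model in \cite{WCS} bounds neither the H\"older constants nor the range of
the scores, and every classifier has worst-case excess risk at least $1/32$ over
it. In addition, the printed conditions on the network allow it to memorize the
sample. Theorem~\ref{thm:main} corrects these two points. It keeps all values of
the smoothness, dimension and noise parameters, the orders of the tuning
parameters, and the power of the logarithm. All references to \cite{WCS} are to
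the arXiv version. That version defers its proofs to an appendix and a supplement
which were not available to us, so our comparison of methods is with the works
cited above.

Sections~\ref{sec:bayes} and~\ref{sec:fdnn} recall the model and the classifier.
Section~\ref{sec:theory} states the theorem. Section~\ref{sec:examples} extends
the upper bound to the Gaussian and Student's $t$ examples of \cite{WCS} and gives
two counterexamples. Section~\ref{sec:conclusion} concludes. The theorem is proved
in Appendices~\ref{app:approx}--\ref{app:lower}.

\section{Functional Bayes classifier}\label{sec:bayes}

The label $Y$ is uniform on $\{-1,1\}$, and $X=\sum_{j\ge1}\xi_j\psi_j$ is a
random element of $L^2([0,1]^d)$ with $\E\|X\|^2<\infty$. As in the theory of
\cite{WCS}, the orthonormal basis $(\psi_j)$ is known and shared by the two
classes. Within each class the scores $\xi_j$ are uncorrelated and have
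nonincreasing positive variances.

Let $h=\{h_1,h_{-1}\}$ be the class densities of $\bm\xi=(\xi_1,\xi_2,\ldots)$
with respect to a dominating measure, and put $Q^*=\log(h_1/h_{-1})$. The log
density ratio of $\bm\xi_J=(\xi_1,\ldots,\xi_J)$ is denoted by $Q_J^*$. These
ratios are defined almost everywhere, and smoothness conditions refer to a
suitable version. Put
\[
m=\E(Y\mid\bm\xi)=\tanh(Q^*/2),\qquad\text{so that}\quad |m|\le |Q^*|/2 .
\]
The Bayes classifier is $G^*=\sgn Q^*$, where $\sgn0=1$. A classifier
$\widehat G$, built from $n$ independent copies $(\bm\xi^{(i)},Y_i)$ of
$(\bm\xi,Y)$, has excess misclassification risk
\begin{equation}\label{eq:excess}
\cE_h(\widehat G)=\P\{\widehat G(X)\ne Y\}-\P\{G^*(X)\ne Y\}
=\E\big[\,|m|\,\mathbb I\{\widehat G(X)\ne G^*(X)\}\big].
\end{equation}

\section{Functional deep neural network classifier}\label{sec:fdnn}

Let $\sigma(y)=\max(y,0)$, and let $\sigma_{\bm V}(\bm y)=\sigma(\bm y-\bm V)$
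coordinatewise. For widths $\bm p=(p_1,\ldots,p_L)$, with $p_0=J$ and
$p_{L+1}=1$, the class $\cF(L,J,\bm p,B)$ consists of the functions
\[
f(\bm x)=\mathbf W_L\sigma_{\bm V_L}\mathbf W_{L-1}\cdots
\mathbf W_1\sigma_{\bm V_1}\mathbf W_0\bm x,\qquad
\mathbf W_l\in[-B,B]^{p_{l+1}\times p_l},\quad \bm V_l\in[-B,B]^{p_l}.
\]
To treat fully connected and sparse networks together, let $\cF$ be the subclass
with at most $s$ nonzero parameters. The FDNN classifier is
$\widehat G^{FDNN}(X)=\sgn\widehat f(\bm\xi_J)$, where $\widehat f$ is any
measurable choice of
\begin{equation}\label{eq:erm}
\widehat f\in\arg\min_{f\in\cF}\ \frac1n\sum_{i=1}^n
\phi\big(Y_if(\bm\xi^{(i)}_J)\big),\qquad \phi(y)=\max(1-y,0).
\end{equation}
When $s$ is the total number of parameters there is no sparsity constraint, and
this is exactly the estimator of \cite{WCS}.

\section{Minimax optimality of FDNN}\label{sec:theory}

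The model combines the noise condition of \cite{MT,Tsy,AT} with the modular
structure of \cite{SH}. We first recall it as printed in \cite{WCS}.

For $\beta>0$ let $j=\lceil\beta\rceil-1$. The H\"older ball
$\mathcal C^\beta(D,K)$ consists of the functions $g$ on $D$ with
\[
\sum_{|\bm\kappa|\le j}\|\partial^{\bm\kappa}g\|_\infty+
\sum_{|\bm\kappa|=j}\ \sup_{\bm x\ne\bm x'}
\frac{|\partial^{\bm\kappa}g(\bm x)-\partial^{\bm\kappa}g(\bm x')|}
{\|\bm x-\bm x'\|_\infty^{\beta-j}}\le K .
\]
Fix $q\ge0$, positive integers $d_1,\ldots,d_q$ and $t_0,\ldots,t_q$ with
$t_u\le d_u$ for $u\ge1$, and $\beta_0,\ldots,\beta_q>0$. Set $d_0=J$ and
$d_{q+1}=1$. A \emph{modular expression} is a composition
$g_q\circ\cdots\circ g_0$ of maps $g_u:\R^{d_u}\to\R^{d_{u+1}}$. Each component
$g_{uv}$ of $g_u$ depends on at most $t_u$ arguments and lies, on every bounded
cube, in some $\beta_u$-H\"older ball.

Fix also $C>0$, $\alpha\ge0$, $\varrho>0$ and positive decreasing functions
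$\epsilon,\Gamma$ with $\sup_JJ^\varrho\epsilon(J)<\infty$ and
$\int_0^\infty\Gamma<\infty$.

\begin{Assumption}[Noise]\label{as:noise}
$\P(|m|\le x)\le Cx^\alpha$ for all $x>0$.
\end{Assumption}

\begin{Assumption}[Truncation]\label{as:trunc}
For some $J_0$, $\P(|Q^*-Q_J^*|\ge x)\le\epsilon(J)\Gamma(x)$ for all $J\ge J_0$
and $x>0$.
\end{Assumption}

The class $\cH$ of \cite{WCS} consists of all $h$ that satisfy these two
assumptions and for which every $Q_J^*$ has a modular expression. Taking $x=1$ in
Assumption~\ref{as:noise} shows that $\cH$ is empty if $C<1$, so we suppose that
$C\ge1$. Define $\beta_u^*=\beta_u\prod_{k>u}(\beta_k\wedge1)$ and
$\gamma=\max_ut_u/\beta_u^*$. The three exponents of \cite{WCS} can then be
written as
\[
S_0=\frac{\alpha+1}{\alpha+2+\gamma},\qquad
S_1=\frac{\gamma}{\alpha+2+\gamma},\qquad
S_2=\min_u\frac1{\beta_u^*(\alpha+2)+t_u}.
\]
Put $\nu_n=n/\log^3n$ and $N_n=\nu_n^{S_1}$.

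\begin{Assumption}[Tuning]\label{as:tuning}
{\rm(a)} $L\asymp\log n$;\quad
{\rm(b)} $\nu_n^{S_0/\varrho}\lesssim J\lesssim N_n$;\quad
{\rm(c)} $\max_{1\le l\le L}p_l\asymp N_n$;\quad
{\rm(d)} $B\asymp\nu_n^{S_2}$.
\end{Assumption}

The printed upper bound is
$\sup_{h\in\cH}\cE_h(\widehat G^{FDNN})\lesssim\nu_n^{-S_0}$ under
Assumption~\ref{as:tuning}. No classifier satisfies such a bound.

\begin{proposition}\label{prop:printed}
For every $n$, $\ \inf_{\widehat G}\sup_{h\in\cH}\cE_h(\widehat G)\ge1/32$.
\end{proposition}

The constants that $\cH$ leaves free must therefore be bounded. We do so as in
\cite{SH}. For $K\ge1$, let $\cH_K$ consist of those $h\in\cH$ with $J_0\le K$
and $\E\sup_j|\xi_j|\le K$ that have the following property. For each $J\ge K$
there are a modular expression of $Q_J^*$ and numbers
$K_0,\ldots,K_{q+1}\in[1,K]$ such that
\begin{itemize}
\item the scores read by $g_0$, at most $t_0d_1$ in number, lie in $[-K_0,K_0]$
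almost surely;
\item each $g_{uv}$ belongs to $\mathcal C^{\beta_u}([-K_u,K_u]^{t_u},K)$ and
maps this cube into $[-K_{u+1},K_{u+1}]$.
\end{itemize}

The second correction concerns Assumption~\ref{as:tuning}(c), which constrains
only the widest layer. It allows a first layer with one node. It also allows more
parameters than observations, and then the conclusion can fail even on $\cH_K$
(Section~\ref{ex:dense}). We add the following condition, in which $k_0$ is a
constant supplied by the theorem.

\begin{Assumption}[Architecture]\label{as:arch}
{\rm(a)} Every hidden layer has at least $k_0$ nodes, and at least $k_0$ hidden
layers have width $\asymp N_n$;\quad
{\rm(b)} $N_n\lesssim s\lesssim N_n\log n$.
\end{Assumption}

For example, the fully connected network with widths
$k_0,\lceil N_n\rceil,k_0,\lceil N_n\rceil,\ldots$ and depth $L\asymp\log n$ has
$\asymp N_n\log n$ parameters. It satisfies Assumption~\ref{as:arch} with no
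sparsity constraint. Sparse networks in which every layer has width
$\asymp N_n$ are covered as well.

\begin{theorem}\label{thm:main}
\begin{enumerate}[label={\rm(\roman*)}]
\item There is $C_1>0$ such that, for all $n$,
\[
\inf_{\widehat G}\sup_{h\in\cH}\cE_h(\widehat G)\ge C_1n^{-S_0}.
\]
The same holds over $\cH_K$ for all large $K$, provided that $C>1$ and that some
$u$ with $t_u/\beta_u^*=\gamma$ satisfies $t_u\le d_k$ for $1\le k\le u$.
\item For every $K\ge1$ there are $k_0$ and $C_2$ such that, under
Assumptions~\ref{as:tuning} and~\ref{as:arch} and for all $n\ge2$,
\[
\sup_{h\in\cH_K}\cE_h(\widehat G^{FDNN})\le C_2\Big(\frac{\log^3n}{n}\Big)^{S_0}.
\]
\end{enumerate}
The constants depend only on the parameters of the class, except that $C_2$ also
depends on the constants implicit in Assumptions~\ref{as:tuning}
and~\ref{as:arch}, which are arbitrary.
\end{theorem}

The first assertion of (i) is the printed lower bound. The second shows that the
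exponent remains sharp after the correction. Its dimension condition, which is of
the kind used in \cite{SH}, says that the earlier modules can deliver $t_u$ free
variables to the hardest one.

\section{Examples}\label{sec:examples}

The following three statements are not used in the proof of
Theorem~\ref{thm:main}. They are proved in Appendix~\ref{app:examples}.

\subsection{Gaussian and Student's $t$ functional data}

The three examples in Section~5 of \cite{WCS} have unbounded scores and so lie
outside $\cH_K$. In each of them $Q^*$ is a finite linear combination of terms
$\Pi(\bm\xi_{J_0})$ and $\log\{1+\Pi(\bm\xi_{J_0})\}$. Here $\Pi$ denotes a
polynomial of degree at most two, nonnegative in the second case. We take the
scores to be scaled so that $\E\|X\|^2<\infty$, as Section~\ref{sec:bayes}
requires. Our proof covers these examples too.

\begin{proposition}\label{prop:student}
If $Q^*$ has this form and Assumption~\ref{as:noise} holds, then $h$ obeys the
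bound of Theorem~\ref{thm:main}{\rm(ii)}, with $k_0$ and $C_2$ depending on $h$.
\end{proposition}

\subsection{Unbounded scores with a smooth density ratio}

In general, a second moment bound cannot replace the bound on the range of the
scores, even if the H\"older constants are bounded on the whole space.

\begin{proposition}\label{prop:moment}
Let $C>1$. There is a subclass of $\cH$ with minimax excess risk
$\gtrsim n^{-2/3}$ on which $\E\|X\|^2$ is uniformly bounded, $Q^*$ depends only
on $\xi_1$, and $Q^*$ and each of its derivatives are uniformly bounded on $\R$.
\end{proposition}

This is slower than the rate in Theorem~\ref{thm:main} whenever $S_0>2/3$.

\subsection{Fully connected networks in which every layer is wide}\label{ex:dense}

\begin{proposition}\label{prop:dense}
Let $C>1$ and $S_1>1/2$. Suppose that Assumption~\ref{as:tuning} holds with
$J=p_1=\cdots=p_L=\lceil N_n\rceil$, and that there is no sparsity constraint.
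For large $K$ there are $h\in\cH_K$ and a choice of minimizer in \eqref{eq:erm}
such that $\cE_h(\widehat G^{FDNN})$ does not tend to zero.
\end{proposition}

Assumption~\ref{as:arch} therefore cannot be deleted. We do not claim that it is
the weakest possible condition.

\section{Conclusion}\label{sec:conclusion}

Once its hypotheses are corrected, the minimax theorem for FDNN follows from a
bounded number of table look-ups, one exponential moment and one testing
inequality. The argument applies equally to fully connected and sparse networks.
It also shows that the depth need not grow. If $L$ is a large constant,
$s\asymp N_n$, and $\nu_n$ is redefined as $n/\log n$, then inequality
\eqref{eq:final} below gives the better rate $(\log n/n)^{S_0}$.

\appendix
\section{Technical proofs}

We write $\clip(y)=\max\{-1,\min(1,y)\}$. In the proof of
Theorem~\ref{thm:main}, constants never depend on $n$, $N$, $J$ or $h$.

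\subsection{Approximation by short programs}\label{app:approx}

Let $N\ge2$ be an integer. A \emph{table} is a function of one variable of the
form
\[
\tau(y)=\sum_{k=1}^{2N}c_k\,\sigma(a_ky-b_k).
\]
Affine maps and clipping maps are tables. So is the linear interpolant of at most
$N+1$ points, since it is a constant plus one ReLU for each change of slope.

A \emph{program of length $r$} is a list $z_1,\ldots,z_r$ of functions of
$\bm x$. Each $z_i$ is either a coordinate of $\bm x$ or has the form
$\tau_i(\sum_{j<i}w_{ij}z_j)$ with $\tau_i$ a table. All coefficients
$a_k,b_k,c_k,w_{ij}$ must be at most $N^r$ in absolute value. The program
computes $z_r$. We call it \emph{short} if $r$ is bounded independently of $N$.
Padding with identity steps shows that coefficients of size $N^{O(1)}$ are
harmless. Compositions and linear combinations of boundedly many short programs
are again short.

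The first lemma is Yarotsky's sawtooth construction \cite{Yar}, used with many
teeth as in \cite{PV,LSYZ}.

\begin{lemma}\label{lem:product}
For fixed positive integers $k$ and $A$, a short program computes the product of
$k$ numbers in $[-1,1]$ with error at most $kN^{-A}$.
\end{lemma}

\begin{proof}
Let $\pi(y)=y(1-y)$. Let $\tau$ and $\zeta$ interpolate linearly the values
$\pi(j/N)$ and $j\bmod2$, respectively, at the points $j/N$, $0\le j\le N$. On
$[j/N,(j+1)/N]$,
\[
\pi(y)-\tau(y)=\Big(y-\frac jN\Big)\Big(\frac{j+1}N-y\Big)=N^{-2}\pi(\zeta(y)).
\]
Iterating this identity shows that, on $[0,1]$, $\pi$ exceeds the short program
$\sum_{i=0}^{A-1}N^{-2i}\,\tau\circ\zeta^{\circ i}$ by an amount in
$[0,N^{-2A}/4]$. Since
\[
xy=4\pi\Big(\frac12+\frac{x-y}4\Big)-4\pi\Big(\frac12+\frac{x+y}4\Big),
\]
we obtain $xy$ with error at most $N^{-2A}$. Clip the result, and repeat for each
further factor.
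\end{proof}

The next lemma looks up Taylor coefficients by the address of a cell, as in
\cite{LSYZ}. Shifting the grid to suit an arbitrary measure is an idea of
Voigtlaender and Petersen \cite{VP}.

\begin{lemma}\label{lem:module}
Fix $t,\beta,K$ and $A>0$, and let $N\ge2^t$. For any
$g\in\mathcal C^\beta([0,1]^t,K)$ and any random vector $\bm Z$ in $[0,1]^t$,
there is a short program $\widetilde g$ such that
\[
|\widetilde g(\bm Z)-g(\bm Z)|\le cN^{-\beta/t}
\quad\text{with probability at least }1-tN^{-A}.
\]
The length and the constant $c$ depend only on $t,\beta,K,A$.
\end{lemma}

\begin{proof}
Put $M=\lfloor N^{1/t}\rfloor-1$ and $\eta=N^{-A}$. The table
\[
\tau(y)=\eta^{-1}\sum_{j=1}^M\{\sigma(y-j+\eta)-\sigma(y-j)\}
\]
equals $\lfloor y\rfloor$ on $[0,M+1)$ unless the fractional part of $y$ exceeds
$1-\eta$. If $\theta$ is uniform on $[0,1)$, this exception has probability
$\eta$ at $y=Mx+\theta$, for every $x\in[0,1]$. By Fubini's theorem we can fix
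$\theta$ so that, with probability at least $1-t\eta$,
\[
k_j:=\tau(MZ_j+\theta)=\lfloor MZ_j+\theta\rfloor\qquad(1\le j\le t).
\]
On this event the grid point $\bm v=(k_1,\ldots,k_t)/M\in[0,1]^t$ satisfies
$\|\bm Z-\bm v\|_\infty\le1/M$. Taylor's formula gives
\[
g(\bm Z)=K\sum_{|\bm\kappa|<\beta}
\frac{\partial^{\bm\kappa}g(\bm v)}{K\,\bm\kappa!}\,(\bm Z-\bm v)^{\bm\kappa}
+O(N^{-\beta/t}).
\]
The point $\bm v$ is determined by its address
$\sum_j(M+1)^{j-1}k_j\in\{0,\ldots,N-1\}$. Hence each coefficient
$\partial^{\bm\kappa}g(\bm v)/(K\bm\kappa!)\in[-1,1]$ is one table applied to the
address. Lemma~\ref{lem:product} computes the boundedly many products with error
$O(N^{-\beta/t})$.
\end{proof}

Errors propagate through the modules as in \cite{SH}.

\begin{lemma}\label{lem:modular}
There is $c_1\ge1$ with the following property. For $h\in\cH_K$, $J\ge K$, all
large $N$ and $\delta=c_1N^{-1/\gamma}$, some short program $z$ satisfies
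\begin{equation}\label{eq:approx}
\P\big(|z(\bm\xi_J)-Q_J^*(\bm\xi_J)|>\delta\big)\lesssim\delta^{1+\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
After affine changes of variables, which alter only constants, each $g_u$ maps a
unit cube into a unit cube. Let $\bm Z_0=\widetilde{\bm Z}_0$ be the rescaled
scores read by $g_0$, and let $\bm Z_{u+1}=g_u(\bm Z_u)$. For $u=0,\ldots,q$ in
turn, apply Lemma~\ref{lem:module} with $A=(1+\alpha)/\gamma$ to each component of
$g_u$ and to the coordinates of $\widetilde{\bm Z}_u$ that it reads. Clip the
outputs to $[0,1]$ and call the result $\widetilde{\bm Z}_{u+1}$.

Outside an event of probability $O(N^{-A})$, the errors
$e_u=\|\widetilde{\bm Z}_u-\bm Z_u\|_\infty$ satisfy
\[
e_0=0,\qquad e_{u+1}\lesssim N^{-\beta_u/t_u}+e_u^{\beta_u\wedge1}.
\]
Since $y\mapsto y^b$ is subadditive for $0<b\le1$, it follows that
$e_{q+1}\lesssim\sum_uN^{-\beta_u^*/t_u}\lesssim N^{-1/\gamma}$.
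\end{proof}

It remains to turn a program into a network. Carrying values in reserved nodes
(see, e.g., \cite{DDFHP}) and rescaling by homogeneity are standard devices.

\begin{lemma}\label{lem:network}
Let $k\ge1$ be an integer with $B^k\ge N^{4r^2}$. Suppose that every hidden layer
has at least $2r$ nodes, and that at least $2r+k$ of them are \emph{wide}, meaning
that they have at least $2N+2r$ nodes. Then every program of length $r$ is
computed by a network in $\cF(L,J,\bm p,B)$ with at most $10r^2N+2r(L+1)$ nonzero
parameters.
\end{lemma}

\begin{proof}
In each layer reserve two nodes for each $z_i$. Once $z_i$ is known they hold
$\sigma(z_i)$ and $\sigma(-z_i)$, whose difference is $z_i$, and they are copied
forward. The first layer reads the required coordinates. If step $i$ is a table,
compute its $2N$ ReLUs in the spare nodes of the $(2i)$th wide layer, and sum them
into the reserved nodes of the next layer. Output $z_r$. Each table uses at most
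$4rN+2N+4N\le10rN$ parameters, and everything else uses at most $2r(L+1)$.

All parameters are $0$ or $\pm1$, except in the shifts of the table layers and in
the $j\le2r$ matrices entering or leaving those layers. These are bounded by
$\Lambda=N^{2r}$. Divide each of these matrices by $\Lambda$, and divide each
shift vector by $\Lambda$ once for every such matrix before it. By homogeneity of
$\sigma$, the network now computes $\Lambda^{-j}z_r$, with all parameters in
$[-1,1]$. The last $k$ hidden layers have zero shifts, so multiplying each of the
last $k$ matrices by $\Lambda^{j/k}\le B$ restores $z_r$.
\end{proof}

\subsection{An oracle inequality}\label{app:oracle}

We begin with the usual rounding of parameters; compare \cite{SH}. Let
$\bar p=\max(J,p_1,\ldots,p_L)$ and suppose that $B\ge1$.

\begin{lemma}\label{lem:net}
There is a set $\cN\subset\cF$ with $\log|\cN|\lesssim sL\log(2n\bar pB)$ such
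that each $f\in\cF$ has some $f'\in\cN$ with
$|f(\bm x)-f'(\bm x)|\le(1+\|\bm x\|_\infty)/n$ for all $\bm x$.
\end{lemma}

\begin{proof}
Round each parameter towards zero to a multiple of
$\eta=n^{-1}(2\bar pB)^{-L-1}$. Let $a_l$ be one plus the maximum norm of layer
$l$, and let $e_l$ be the maximum change in that layer caused by rounding. Then
$a_{l+1}\le2\bar pBa_l$ and $e_{l+1}\le\bar pBe_l+\eta\bar pa_l$. By induction
$e_l\le\eta(2\bar pB)^la_0$, and $l=L+1$ gives the stated error. A rounded network
is specified by $s$ pairs of a position and a value. There are at most
$2(L+1)\bar p^2$ positions and $3B/\eta$ values.
\end{proof}

For $f\in\cF$ put
\[
\ell_f=Y\{G^*-\clip f(\bm\xi_J)\},\qquad
D(f)=\E\ell_f=\E\big[\,|m|\,|G^*-\clip f|\,\big].
\]
Clipping the minimizer is a device from \cite{SC}, also used in \cite{ZSZ}.
Inequality \eqref{eq:variance} below is a linear form of the variance bound of
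\cite{SS}. Converting such a bound into an exponential moment is the viewpoint of
\cite{vE}.

\begin{lemma}\label{lem:oracle}
Suppose that Assumption~\ref{as:noise} holds and that $\E\sup_j|\xi_j|\le K$. For
every $\delta\in(0,1]$ and every $f_0\in\cF$ with $|f_0|\le1$,
\[
\cE_h(\widehat G^{FDNN})\le2D(f_0)+2C\delta^{1+\alpha}
+\frac{8\log|\cN|}{n\delta}+\frac{3(1+K)}n .
\]
\end{lemma}

\begin{proof}
We have $|\ell_f|\le2$. Splitting according to whether $|m|>\delta$ gives
\begin{equation}\label{eq:variance}
\E\ell_f^2\le2D(f)/\delta+4C\delta^\alpha .
\end{equation}
Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, it follows that
\[
\E e^{-\delta\ell_f/4}\le\exp\{-\delta D(f)/8+C\delta^{2+\alpha}/4\}.
\]
Let $\P_n$ denote the sample average, and put $\Delta_f=D(f)/2-\P_n\ell_f$. By
independence, $\E e^{n\delta\Delta_f/4}\le e^{nC\delta^{2+\alpha}/4}$. Sum this
over $\cN$ and apply Jensen's inequality. Passing from $\cN$ to $\cF$ by
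Lemma~\ref{lem:net}, we obtain
\begin{equation}\label{eq:sup}
\E\sup_{f\in\cF}\Delta_f\le C\delta^{1+\alpha}
+\frac{4\log|\cN|}{n\delta}+\frac{3(1+K)}{2n}.
\end{equation}
Next, $1-Y\clip f\le\phi(Yf)$, with equality for $f=f_0$. So \eqref{eq:erm}
gives $\P_n\ell_{\widehat f}\le\P_n\ell_{f_0}$, and hence
$D(\widehat f)\le2\P_n\ell_{f_0}+2\sup_f\Delta_f$. Finally,
$|G^*-\clip\widehat f|\ge1$ wherever $\sgn\widehat f\ne G^*$, so
\eqref{eq:excess} gives $\cE_h(\widehat G^{FDNN})\le\E D(\widehat f)$. Take
expectations and use \eqref{eq:sup}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(ii)}\label{app:upper}

We may assume that $n$ is large. Take $z$ and $\delta$ from
Lemma~\ref{lem:modular}, for an $N$ to be chosen. As in \cite{KOK}, we compare
$\widehat f$ with a steep ramp, namely $f_0=\clip(z/\delta)$. It is computed by a
program whose length $r$ does not depend on $N$, $J$ or $h$.

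Fix an integer $k>4r^2S_1/S_2$ and set $k_0=2r+k$. Let
$N=\lfloor c_0N_n\rfloor$ for a small constant $c_0>0$. By
Assumptions~\ref{as:tuning} and~\ref{as:arch}, the hypotheses of
Lemma~\ref{lem:network} hold and $10r^2N+2r(L+1)\le s$. Thus $f_0\in\cF$.

Suppose that $|z-Q_J^*|\le\delta$ and $f_0\ne G^*$. Then $G^*z<\delta$, so
\[
2|m|\le G^*Q^*\le2\delta+|Q^*-Q_J^*| .
\]
Hence $|m|\le2\delta$ or $|m|\le|Q^*-Q_J^*|$. Integrating
Assumption~\ref{as:trunc} gives
$\E|Q^*-Q_J^*|\le\epsilon(J)\int_0^\infty\Gamma$. With
Assumption~\ref{as:noise} and \eqref{eq:approx}, this yields
\[
\tfrac12D(f_0)\le\P(|z-Q_J^*|>\delta)+C(2\delta)^{1+\alpha}+\E|Q^*-Q_J^*|
\lesssim\delta^{1+\alpha}+J^{-\varrho}.
\]
Lemmas~\ref{lem:net} and~\ref{lem:oracle} now give
\begin{equation}\label{eq:final}
\cE_h(\widehat G^{FDNN})\lesssim
\delta^{1+\alpha}+J^{-\varrho}+\frac{sL\log n}{n\delta}.
\end{equation}
Here $\delta\asymp\nu_n^{-1/(\alpha+2+\gamma)}$ and
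$sL\log n/n\lesssim N_n/\nu_n\asymp\delta^{2+\alpha}$. Together with
Assumption~\ref{as:tuning}(b), this shows that all three terms are
$O(\nu_n^{-S_0})$. \qed

\subsection{Proofs of Theorem \ref{thm:main}(i) and Proposition
\ref{prop:printed}}\label{app:lower}

We use Assouad's hypercube as in \cite{AT}, with the power maps of \cite{SH}.
Each of our bumps takes both signs equally often. This balances the two classes
and makes every $Q_J^*$ explicit.

Fix $t\ge1$ and a smooth function $\Phi$ with compact support in $(0,1)^t$ that
equals $1$ on $[\frac15,\frac25]^t$ and $-1$ on
$[\frac15,\frac25]^{t-1}\times[\frac35,\frac45]$. Let $\bm T$ be uniform on the
union of these two boxes. Take disjoint cubes $\bm x_i+\rho_i(0,1)^t$ in
$[0,\infty)^t$, with masses $w_i$ summing to one, heights $a_i>0$ and signs
$\omega_i$. Put $\theta_i=\tanh(a_i/2)$. Independently of $\bm T$, draw an index
$I$ with law $(w_i)$. Define $\bm U$ and $Y$ by
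\[
\bm U=(U_1,\ldots,U_t)=\bm x_I+\rho_I\bm T,\qquad
\E(Y\mid\bm U)=\omega_I\theta_I\Phi(\bm T).
\]
For $j>t$ let the $U_j$ be uniform on $[0,1]$ and independent of everything else.
Set $\xi_j=\pm3^{-j}(1+U_j)$ with independent fair signs. Then
$U_j=\chi(3^j\xi_j)$, where $\chi$ is a fixed smooth function equal to $|y|-1$ for
$|y|\ge1$. Call the resulting pair of densities $h_\omega$.

In every application below, $\E U_1^2<\infty$ and $U_j\le2$ for $j\ge2$. Within
each class the scores are therefore uncorrelated, with nonincreasing summable
variances. Also, $\Phi(\bm T)$ is a fair sign independent of
$(I,U_1,\ldots,U_{t-1})$. So $Y$ is uniform, and
\[
Q_J^*=0\quad(J<t),\qquad Q_J^*=Q^*=\omega_Ia_I\Phi(\bm T)\quad(J\ge t),\qquad
|m|=\theta_I .
\]
In particular Assumption~\ref{as:trunc} holds with $J_0=t$.

\begin{lemma}\label{lem:cube}
Every classifier satisfies
$\ \sup_\omega\cE_{h_\omega}(\widehat G)\ge\frac18
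\sum_{i:\,4nw_i\theta_i^2\le1}w_i\theta_i$.
\end{lemma}

\begin{proof}
By \eqref{eq:excess},
\[
\cE_{h_\omega}(\widehat G)=\sum_iw_i\theta_i\,
\P_\omega\{\widehat G(X)\Phi(\bm T)\ne\omega_i\mid I=i\}.
\]
The law of the test point does not depend on $\omega$, so the $i$th probability
is the error of a randomized test of $\omega_i$. Let $p$ and $p'$ be the densities
of the sample under two sign sequences that differ only at $i$. The two errors of
any test sum to at least $\int\min(p,p')$. By the Cauchy--Schwarz inequality,
\[
2\int\min(p,p')\ge\Big(\int\sqrt{pp'}\Big)^2
=\Big(1-w_i+w_i\sqrt{1-\theta_i^2}\Big)^{2n}\ge1-2nw_i\theta_i^2 .
\]
If $4nw_i\theta_i^2\le1$, the mean of the two errors is thus at least $1/8$. Now
average over independent fair signs $\omega_i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:printed}]
Take $t=1$ and $\vartheta_j=(1-2^{-j-1})^{1/(1+\alpha)}$ for $j\ge0$. Cut $(0,1)$
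into $2n$ intervals, each with mass $1/(4n)$ and $\theta=\vartheta_0\ge1/2$. For
$j\ge1$, give the interval $(j,j+1)$ mass $2^{-j-1}$ and $\theta=\vartheta_j$.
Then $\P(|m|\le\vartheta_j)=1-2^{-j-1}\le\vartheta_j^\alpha$, which proves
Assumption~\ref{as:noise}. Moreover $Q^*$ is a smooth function of $\xi_1$. It has
a modular expression in which $g_{01}=Q^*$ and the later modules copy their first
argument. Hence $h_\omega\in\cH$, and Lemma~\ref{lem:cube} gives the bound $1/32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}{\rm(i)}]
The first assertion follows from Proposition~\ref{prop:printed}. For the second,
take $u$ as in the statement and put
\[
t=t_u,\qquad M=\big\lceil n^{1/\{\beta_u^*(\alpha+2)+t\}}\big\rceil,\qquad
a=M^{-\beta_u^*},\qquad \theta=\tanh(a/2)\in[a/3,a/2].
\]
Cut $(0,1)^t$ into $M^t$ cubes, each with height $a$ and mass
$\theta^\alpha M^{-t}$. Give the remaining mass to $(1,2)^t$, with a fixed height
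$a_0$ such that $C\tanh^\alpha(a_0/2)\ge1$. This is possible because $C>1$.
Assumption~\ref{as:noise} is then trivial for $x\ge\tanh(a_0/2)$. For smaller
$x$, $\P(|m|\le x)=\theta^\alpha\,\mathbb I\{\theta\le x\}\le x^\alpha$.

Let $b=\beta_u^*/\beta_u$ and
$F(\bm y)=\sum_i\omega_ia_i^{1/b}\Phi\{(\bm y-\bm x_i)/\rho_i\}$, so that
$Q^*=\sgn\{F(\bm U)\}\,|F(\bm U)|^b$. The small bumps have amplitude
$M^{-\beta_u}$ and disjoint supports, so their sum has derivatives of order $j$ of
size $O(M^{j-\beta_u})$. For $j=\lceil\beta_u\rceil-1$, the increments of these
derivatives over a distance $x$ are
\[
\lesssim M^{j-\beta_u}\min(1,Mx)\le x^{\beta_u-j}.
\]
Thus $F$ lies in a fixed $\beta_u$-H\"older ball.

If $u\ge1$, let $g_0$ compute $U_j=\chi(3^j\xi_j)$ for $j\le t$, let
$g_1,\ldots,g_{u-1}$ copy these $t$ values, and let $g_{u1}=F$. If $u=0$, let
$g_{01}$ be $F$ composed with the maps $\chi(3^j\,\cdot)$. For $k>u$ let
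$g_{k1}(\bm y)=\sgn(y_1)|y_1|^{\beta_k\wedge1}$. Set all other components to zero.
This is a modular expression of $Q^*$ whose bounds do not depend on $n$ or
$\omega$, and all scores lie in $[-1,1]$. So $h_\omega\in\cH_K$ for large $K$.

Finally, $4n\theta^{\alpha+2}M^{-t}\le na^{\alpha+2}M^{-t}\le1$.
Lemma~\ref{lem:cube} gives the bound $\theta^{1+\alpha}/8\gtrsim n^{-S_0}$.
\end{proof}

\subsection{Proofs for Section \ref{sec:examples}}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:student}]
Here $Q_J^*=Q^*$ for $J\ge J_0$, and $\E\sup_j|\xi_j|\le\E\|X\|<\infty$. So
Appendix~\ref{app:upper} applies as soon as \eqref{eq:approx} is verified. Let
$A=(1+\alpha)/\gamma$. By Markov's inequality, $\sup_j|\xi_j|\le N^A$ outside an
event of probability $O(N^{-A})$. After scaling, Lemma~\ref{lem:product} then
computes each $\Pi$ to within any fixed power of $1/N$.

Let $y$ be the computed value of $1+\Pi$, clipped to $[1,N^{3A}]$. The logarithm
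is $1$-Lipschitz on this interval, so it suffices to approximate $\log y$. For
$\theta\in[0,1)$ and $k=\lfloor\log_2y+\theta\rfloor$,
\[
\log y=(k-\theta)\log2+\log(2^{\theta-k}y),\qquad 2^{\theta-k}y\in[1,2).
\]
Both $k$ and $2^{\theta-k}y$ are affine in $y$ on each of $O(\log N)$ intervals.
They therefore agree with tables, with coefficients $N^{O(1)}$, unless the
fractional part of $\log_2y+\theta$ exceeds $1-N^{-A}$. As in
Lemma~\ref{lem:module}, some $\theta$ gives this exception probability at most
$N^{-A}$. Finish by applying Lemma~\ref{lem:module} to the logarithm on $[1,2]$,
with $t=1$ and $\beta=1/\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
In Appendix~\ref{app:lower} take $t=1$ and the intervals $(i,i+1)$ for
$0\le i\le M=\lceil n^{1/3}\rceil$, all with height $a_0$. Give mass $1/(4n)$ to
each $i\ge1$ and the rest to $i=0$. Then $h_\omega\in\cH$ and
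$\E\|X\|^2\lesssim1+M^3/n\lesssim1$. The bumps have fixed height and width, so
$Q^*$ and each of its derivatives are bounded uniformly in $n$ and $\omega$.
Lemma~\ref{lem:cube} gives a bound of order $M/n\ge n^{-2/3}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
We use Baum's method of memorizing points by thin slabs \cite{Baum}. Take
$(\xi_1,Y)$ from Appendix~\ref{app:lower}, with $t=1$ and the single interval
$(0,1)$ of height $a_0$. For $j\ge2$ let $\xi_j$ be uniform on $[-1/j,1/j]$ and
independent of everything else. Then $h\in\cH_K$ for large $K$, and the Bayes risk
is a constant below $1/2$.

Split the sample points with label $1$ into at most $\lceil n/(J-2)\rceil$ groups
of size at most $J-2$. For the $k$th group choose $\bm w_k\in\R^J$ orthogonal to
all its points, with first entry zero and $\|\bm w_k\|_\infty=1$. Put
\[
f(\bm x)=-1+2\sum_k\sigma\big(1-n^4|\bm w_k^\top\bm x|\big).
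\]
Since $\sigma(1-|y|)=\sigma(y+1)-2\sigma(y)+\sigma(y-1)$, this needs one hidden
layer of at most $3\lceil n/(J-2)\rceil+1$ nodes. That number is at most $J$ for
large $n$, because $S_1>1/2$. Copying and rescaling as in Lemma~\ref{lem:network}
shows that $f\in\cF(L,J,\bm p,B)$.

We have $f\ge1$ at every sample point with label $1$. Condition on the labels and
on those points. For $2\le j\le J$ the density of $\xi_j$ is at most $J/2$. Hence
any other sample point, or the test point, has $f\ne-1$ with probability at most
$nJn^{-4}\le n^{-2}$. With probability at least $1-1/n$, therefore, $f$ has zero
empirical hinge loss and is a minimizer. Its misclassification risk is at least
$1/2-n^{-2}$.
\end{proof}

\end{document}
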